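# The cost of adaptive layer aggregation for multi-layer networks and Delsarte's bound for spherical codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering of a weighted sum of network layers works best with weights that depend on the unknown layer strengths. We study how many matrix–vector products are needed to match the oracle that knows these strengths, and show that the answer is governed by sphere packing. With $L$ Gaussian layers and signal-to-noise ratio $\tau$, we prove an unconditional lower bound for all adaptive algorithms. It is given by Delsarte's linear programming bound for spherical codes in $\mathbb R^L$ with inner products below $1/\tau$. We also give a spectral method, valid for Gaussian and Bernoulli layers, whose weights are matrices acting on spherical harmonics. It recovers the oracle weights and is exponentially cheaper than a search over scalar weights. For $\tau$ of order $\sqrt L$, the two bounds match up to one logarithm, and the complexity jumps from one power of $L$ to the next at the largest zeros of the Hermite polynomials. For intermediate $\tau$, they give a threshold with its exact constant. For fixed $\tau$, they place the exponent between the Delsarte and Kabatiansky–Levenshtein rates, which are $0.2749$ and $0.2779$ at $\tau=2$.

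*Keywords:* Community Detection; Layer Aggregation; Linear Programming Bound; Multi-layer Networks; Query Complexity; Spectral Clustering; Spherical Codes

## 1 Introduction

A multi-layer network records several kinds of relations among the same $n$ nodes. A standard way to find its communities is to add the layers and cluster the leading eigenvectors of the sum (Paul and Chen, 2020). Huang, Weng and Feng (2020) analyzed weighted sums in the partial recovery regime. They found the optimal weights under the planted partition model and proposed two procedures for estimating them, an iterative one (ISC) and one that maximizes an eigenvalue ratio (SCME). Their analysis also exposes a difficulty. Unless the trial weights are already well aligned with the optimal ones, the sum has no informative outlier and the limiting eigenvalue ratio is constant. It is therefore unclear how good weights can be found, and at what cost.

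For a fixed number $L$ of layers, the recovery threshold is now well understood. Ma and Nandy (2023) treated diverging degrees, and Gong, Huang and Li (2026) treated bounded degrees. Yang, Sen and Lu (2026) attained the threshold by a spectral method with known parameters. Du, Hu and Lepsveridze (2026) handled unknown parameters for two views by searching over candidate strengths. Such a search has cost exponential in $L$. For growing $L$, the sum of squared layers of Lei and Lin (2023) avoids the search, but needs a signal-to-noise ratio about $\sqrt L$ times that of the oracle. Lei, Zhang and Zhu (2024) showed that this factor is necessary up to powers of $\log n$, assuming the low-degree conjecture. For symmetric tensors, the Kikuchi hierarchy trades running time against signal strength (Wein, El Alaoui and Moore, 2019; Kothari and Xu, 2025).

In this paper, we measure cost by the number of products of the layers with vectors, following the single-matrix theory of Simchowitz, El Alaoui and Recht (2018). This model covers Krylov methods, message passing, and ISC and SCME with iterative eigensolvers. We first prove that every successful algorithm yields a feasible solution of Delsarte's program for spherical codes, which gives a lower bound that needs no conjecture. We then turn the classical solutions of that program into spectral algorithms. Together, these results determine the cost of adaptation sharply in two regimes, and its exponent to about one percent in the third. The lower bound concerns Gaussian layers and budgets up to about $n^{1/3}$. Section 4 discusses what remains open.

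## 2 Detecting communities in multi-layer networks with unknown layer strengths

### 2.1 Definitions and problem statement

We consider two communities. The label vector $\sigma$ is uniform on $\{\pm1\}^n$, and $x=\sigma/\sqrt n$. For matrices or vectors $M_1,\dots,M_L$, write $M(w)=\sum_\ell w_\ell M_\ell$.

**Definition 1 (Multi-layer Planted Partition Model, MPPM).** Given $\sigma$, the symmetric matrices $A^{(1)},\dots,A^{(L)}$ have independent Bernoulli entries on and above the diagonal. The mean of $A^{(\ell)}_{ij}$ is $p_\ell$ if $\sigma_i=\sigma_j$ and $q_\ell$ otherwise. The densities $\rho_\ell=(p_\ell+q_\ell)/2$ are known. Put
$$d_\ell=n\rho_\ell(1-\rho_\ell),\quad d=\min_\ell d_\ell,\quad Y_\ell=\frac{A^{(\ell)}-\rho_\ell\mathbf 1\mathbf 1^T}{\sqrt{d_\ell}},\quad \lambda_\ell=\frac{n(p_\ell-q_\ell)}{2\sqrt{d_\ell}}.$$

Then
$$Y_\ell=\lambda_\ell xx^T+W_\ell, \tag{1}$$
where, given $\sigma$, the entries of $W_\ell$ are centered, bounded by $d^{-1/2}$, and have variance $n^{-1}(1+O(|\lambda_\ell|/\sqrt d))$. The usual limit model for diverging degrees is the following.

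**Definition 2 (Gaussian Model).** The layers are given by (1), with independent GOE matrices $W_\ell$ of variance $1/n$ off the diagonal and $2/n$ on it. In this model we set $d=n$.

The vector $\lambda\in\mathbb R^L$ is unknown, and its entries may have either sign. Define
$$\tau=\|\lambda\|^2,\qquad w^*=\lambda/\|\lambda\|.$$
Asymptotically, $w^*$ is the optimal weight of Huang, Weng and Feng written for standardized layers, and $2\tau$ is their optimal signal-to-noise ratio. The *oracle* outputs the leading unit eigenvector $x^*$ of $Y(w^*)$. For $\tau>1$, its squared overlap with $x$ is $1-1/\tau+o(1)$.

**Definition 3 (Query Complexity).** A query is a vector $v\in\mathbb R^n$, and its response is $(Y_1v,\dots,Y_Lv)$. An algorithm makes randomized adaptive queries, with unlimited computation between them, and outputs a unit vector $\hat x$. Let $Q^*=Q^*(n,L,\tau)$ be the least number of queries with which some algorithm achieves $E\langle\hat x,x\rangle^2\ge\frac12(1-1/\tau)$ in the Gaussian model for every $\lambda$ with $\|\lambda\|^2=\tau$.

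**Definition 4 (Delsarte's Bound).** An *$s$-code* is a subset of $S^{L-1}$ whose distinct points have inner products at most $s$. Let $G_j$ be the Gegenbauer polynomials of $S^{L-1}$, normalized by $G_j(1)=1$. Then $D(L,s)$ is the infimum of $f(1)/f_0$ over polynomials $f=\sum_jf_jG_j$ with $f_0>0$, all $f_j\ge0$, and $f\le0$ on $[-1,s]$.

Every $s$-code has at most $D(L,s)$ points (Delsarte, Goethals and Seidel, 1977). Throughout, $L\ge3$, all parameters may depend on $n$ unless they are called fixed, and limits are taken as $n\to\infty$.

### 2.2 A lower bound for all adaptive algorithms

**Theorem 1.** *Fix $\varepsilon\in(0,1/2]$, and let $\tau\ge1$ and $s=(1-\varepsilon)/\tau$. In the Gaussian model, let $\lambda=\sqrt\tau\,w^*$ with $w^*\sim\nu$, where either*

- *$\nu$ is uniform on $S^{L-1}$ and $N=D(L,s)$, or*
- *$\nu$ is uniform on an $s$-code with $N$ points.*

*Assume that $Q\ge 1$ satisfies*

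*(i) $\tau^2Q^2(Q+L)\log^2n=o(n)$,*

*(ii) $\tau Q=o(N)$.*

*Then every algorithm with $Q$ queries has $E\langle\hat x,x\rangle^2\to0$. Moreover, the law of its queries and responses is within $o(1)$ in total variation of their law under $\lambda=0$.*

**Remark 1.** Codes appear for the following reason. Until an algorithm has located $x$, it acts on overlaps with $x$ as a linear system $T(\lambda)$ of size $Q$ whose coefficients carry almost no information about $\lambda$. The overlaps can become large only if $I-T(\lambda)$ is nearly singular. A small system cannot be nearly singular at many vectors $\lambda$ whose pairwise inner products are below one. Packings of nearly orthogonal directions are familiar from statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017). Here the exact angle matters, and the bound is the value of the linear program, whether or not a code of that size exists.

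**Remark 2.** Adaptation is costly even when no layer is dis-assortative. For fixed $\tau$, normalized indicators of random subsets of $[L]$ of size $\lfloor L/(4\tau)\rfloor$ give a $1/(2\tau)$-code with $e^{cL}$ nonnegative points, by a Chernoff bound. Theorem 1 applies to this code.

### 2.3 Spectral clustering with harmonic weights

To avoid testing candidate weights one at a time, we replace each scalar weight by a matrix.

**Definition 5 (Weight System).** Real symmetric $m\times m$ matrices $T_1,\dots,T_L$ form an *$(m,\kappa)$-system* if there is a matrix $R$ with
$$I\preceq R\preceq\kappa I,\qquad \sum_\ell T_\ell RT_\ell\preceq R.$$

A unit vector of scalar weights is a $(1,1)$-system. Step 2 below is a matrix-weighted form of the non-backtracking iteration (Krzakala et al., 2013). Its analysis uses the corresponding Bethe Hessian (Saade, Krzakala and Zdeborová, 2014).

**Algorithm 1 (Spectral clustering with matrix weights).**

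*Input:* the layers, a weight system, and $\varepsilon\in(0,1/2]$. *Output:* weights $\hat w$ and a vector $\hat x$ whose signs estimate the communities.

1. Let $n_2=\lfloor n/\log n\rfloor$ and $n_1=n-n_2$. Let $\bar Y_\ell$ be $\sqrt{n/n_1}$ times the leading $n_1\times n_1$ block of $Y_\ell$. For $i>n_1$, let $y_{\ell i}$ consist of the first $n_1$ entries of column $i$ of $Y_\ell$.
2. Let $\Psi_{-1}=0$, and let $\Psi_0\in\mathbb R^{m\times n_1}$ have independent standard Gaussian entries. For $0\le t<t_0=\lceil50\varepsilon^{-1}\log n\rceil$, compute
$$\Psi_{t+1}=\sum_\ell T_\ell\Psi_t\bar Y_\ell-\Big(\sum_\ell T_\ell^2\Big)\Psi_{t-1}.$$
3. With $r=1-\varepsilon/8$, let $P$ be $\sum_{t=0}^{t_0}r^{2t}\Psi_t^T\Psi_t$ scaled to have trace one. Let $\hat w$ be a leading unit eigenvector of the $L\times L$ matrix
$$\Gamma_{\ell\ell'}=\frac n{n_2}\sum_{i>n_1}y_{\ell i}^TPy_{\ell'i}.$$
4. Obtain $\hat x$ by $\lceil20\varepsilon^{-2}\log n\rceil$ power iterations on $Y(\hat w)$ from a Gaussian start.

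Querying the rows of the $\Psi_t$, padded with zeros, supplies everything needed in Steps 2 and 3. The algorithm therefore makes $O(m\log n)$ queries.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2]$. Under the MPPM or the Gaussian model, run Algorithm 1 with an $(m,\kappa)$-system. Assume that*

*(i) $\lambda_{\max}(T(\lambda))\ge1+\varepsilon$ and $\tau\le L$,*

*(ii) $\min\{d,\,n/m\}\ge(\kappa L\log n)^{20}$.*

*Then, for suitable signs, $\|\hat w\mp w^*\|\to0$ and $\|\hat x\mp x^*\|\to0$ in probability, and $\langle\hat x,x\rangle^2=1-1/\tau+o_p(1)$.*

We need a small system that satisfies (i) in every direction. We take multiplication by the coordinates, restricted to a band of spherical harmonics. Define
$$b_j^2=\frac{(j+1)(j+L-2)}{(2j+L)(2j+L-2)},\qquad \beta(y)=\frac{2\sqrt{y(1+y)}}{1+2y}.$$

**Proposition 1.** *Let $k\ge0$ and $J\ge2$ be integers. Let $s_0$ be the largest eigenvalue of the symmetric tridiagonal $J\times J$ matrix with zero diagonal and off-diagonal entries $b_k,\dots,b_{k+J-2}$. There is a system with*
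$$m\le\binom{L+k+J-1}{L},\qquad\kappa\le(2L)^J,\qquad\lambda_{\max}(T(w))\ge\sqrt{s_0}\quad\text{for all }w\in S^{L-1}.$$
*Moreover, $s_0\ge\beta(k/L)\cos\frac\pi{J+1}$.*

**Remark 3.** The same tridiagonal matrices underlie the bound of Kabatiansky and Levenshtein (1978), in the spectral form given by Barg and Nogin (2006). The choice $k=0$, $J=2$ linearizes the sum of squared layers. Higher degrees resemble levels of the Kikuchi hierarchy, with only the layer index lifted.

### 2.4 Harmonic weights versus the lower bound

Let $g(y)=(1+y)\log(1+y)-y\log y$. For $0<s<1$, the Kabatiansky–Levenshtein and Delsarte rates are
$$r_{\rm KL}(s)=\inf_{y>0:\ \beta(y)\le s}\Big\{g(y)+\frac12\log\frac{1-\beta(y)}{1-s}\Big\},\qquad r_{\rm LP}(s)=\lim_{L\to\infty}\frac{\log D(L,s)}L .$$
Salmon (2026, Theorem 1.1) proved that the limit exists and expressed it as a continuous function through elliptic integrals. It satisfies $r_{\rm LP}\le r_{\rm KL}$. Let $\xi_k$ be the largest zero of the probabilists' Hermite polynomial of degree $k$, so that $\xi_1=0$, $\xi_2=1$ and $\xi_3=\sqrt3$.

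**Theorem 3.** *Let $L\to\infty$, and fix $\gamma\in(0,1/3)$.*

*(a) Fix $\tau>1$. If $L/\log\log n\to\infty$ and $L\,r_{\rm KL}(1/\tau)\le\gamma\log n$, then*
$$r_{\rm LP}(1/\tau)-o(1)\le\frac{\log Q^*}L\le r_{\rm KL}(1/\tau)+o(1).$$

*(b) Let the budget $Q\le n^\gamma$ satisfy $\log(L\log n)=o(\log Q)$ and $\log Q=o(L)$. Define*
$$\tau_c=\frac12\sqrt{\frac L{\log Q}\,\log\frac L{\log Q}},$$
*and fix $\varepsilon\in(0,1/2]$. If $(1+\varepsilon)\tau_c\le\tau\le L$, then $Q$ queries suffice for $\langle\hat x,x\rangle^2\to1$ in probability, for every $w^*$. If $1\le\tau\le(1-\varepsilon)\tau_c$ and $w^*$ is uniform, every algorithm with $Q$ queries has $E\langle\hat x,x\rangle^2\to0$.*

*(c) Fix an integer $k\ge1$ and $\xi\in(\xi_k,\xi_{k+1})$. If $\tau=\sqrt L/\xi$ and $L\le n^{1/(62k)}$, then for some constants $c,C>0$ and all large $n$,*
$$cL^k\le Q^*\le CL^k\log n .$$

*All upper bounds are attained by Algorithm 1, with the conclusions of Theorem 2. They also hold under the MPPM when $d\ge(L\log n)^{C'}$, where $C'$ depends on the fixed parameters and, in (a), on the tolerance in the exponent.*

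**Remark 4.** One multiplication by $\sum_\ell Y_\ell^2$ takes $L+1$ queries. By (c), budgets of this order, up to a logarithm, work down to $\tau=\sqrt L$. When $L$ is a small power of $n$, they work no further. Order $L^2$ is then needed and suffices down to $\sqrt{L/3}$, after which order $L^3$ is needed, and so on.

## 3 Numerical Comparison

A scalar weight $e\in S^{L-1}$ produces an outlier only when $\tau\langle e,w^*\rangle^2>1$. A grid that serves every $w^*$ therefore needs $(1-1/\tau)^{-L/2+o(L)}$ points. This is the exponent of Rankin's (1955) bound for spherical codes. Table 1 compares it with Theorem 3(a). The last two rows are taken from Table 2 of Salmon (2026); no simulation is involved.

**Table 1.** Exponent of the number of queries, in nats per layer.

| $\tau$ | $10/9$ | $4/3$ | $2$ | $4$ | $10$ |
|---|---|---|---|---|---|
| Grid of scalar weights | 1.15129 | 0.69315 | 0.34657 | 0.14384 | 0.05268 |
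| Algorithm 1, $r_{\rm KL}$ | 1.08263 | 0.62449 | 0.27791 | 0.08394 | 0.01760 |
| Lower bound, $r_{\rm LP}$ | 1.07893 | 0.62078 | 0.27490 | 0.08371 | 0.01759 |

At each tabulated value, no algorithm can improve the exponent of Algorithm 1 by more than $0.004$.

## 4 Conclusions and Discussions

Finding the optimal layer weights costs at least Delsarte's bound, up to a factor of order $\tau$, and harmonic weights nearly attain this cost. The following questions are not settled here.

- The gap in Theorem 3(a) is small but not zero. The improvements of the Kabatiansky–Levenshtein bound by OpenAI (2026) and Salmon (2026) attach a subspace to each point of the sphere and bound codes by a ratio of dimensions. We do not know how to realize that ratio as the cost of an algorithm.
- Theorem 1 stops near $n^{1/3}$ queries, while $n$ queries reveal all the data. It is not a lower bound for all polynomial-time algorithms.
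- In exact arithmetic, one query reveals a binary matrix. A lower bound for Bernoulli layers would therefore need limited precision.
- Theorem 2 needs degrees polynomial in $\kappa L\log n$. It does not cover the very sparse layers of Lei, Zhang and Zhu (2024). We also treat only two communities.

## 5 Appendix

### 5.1 Organization

Section 5.2 states the random matrix results that we use. Sections 5.3 and 5.4 prove Theorems 1 and 2, each followed by its lemmas. Proposition 1 is proved in Section 5.5 and Theorem 3 in Section 5.6.

### 5.2 Notations and Preliminaries

We write $s_{\min}$ for the least singular value, ${\rm sp}$ for the spectrum, and $d_H$ for the Hausdorff distance. "With high probability" means with probability tending to one. The constants $c,C$ may depend on the fixed parameters.

Let $X=A_0+\sum_ig_iA_i$ be a Hermitian $p\times p$ matrix with independent standard Gaussians $g_i$. Let $l_i$ be the creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$. Define
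$$X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes(l_i+l_i^*),\qquad\varsigma^2=\Big\|\sum_{i\ge1}A_i^2\Big\|,\qquad v^2=\|{\rm Cov}(X)\|,$$
where ${\rm Cov}(X)$ is the covariance matrix of the entries. The following facts come from Theorems 2.2, 2.4 and 3.1 of Bandeira et al. (2024). The second is due to Brailovskaya and van Handel (2024).

**(F1)** With probability at least $1-e^{-t}$,
$$d_H({\rm sp}\,X,{\rm sp}\,X_{\rm free})\le C\sqrt{v\varsigma}\,(\log p)^{3/4}+Cv\sqrt t.$$

**(F2)** Let $Z$ be $A_0$ plus a sum of independent centered Hermitian matrices of norm at most $\varrho$, with the same covariance as $X$. With probability at least $1-pe^{-t}$,
$$d_H({\rm sp}\,Z,{\rm sp}\,X)\le C\big(v\sqrt t+\varrho^{1/3}\varsigma^{2/3}t^{2/3}+\varrho t\big).$$

**(F3)** For a GOE matrix $W$ and a unit vector $x$, we have $\|W\|=2+o_p(1)$, and $\lambda_{\max}(\theta xx^T+W)=\theta+1/\theta+o_p(1)$ for any sequence $\theta\ge1$.

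### 5.3 Proof of Theorem 1

*Step 1: a more informative response.* By Gram–Schmidt, we may assume that the queries $v_1,\dots,v_Q$ are orthonormal. Increasing $Q$ by one, we may also assume that $\hat x$ lies in their span. Let $\Pi_j$ project onto the orthogonal complement of $v_1,\dots,v_{j-1}$.

By symmetry, $(I-\Pi_j)Y_\ell v_j$ is known from earlier responses. By rotation invariance and induction, the matrices $\Pi_jW_\ell\Pi_j$ are independent GOE matrices on the range of $\Pi_j$, given $\sigma$, $\lambda$ and the past. So $\Pi_jW_\ell v_j\sim\mathcal N(0,(\Pi_j+v_jv_j^T)/n)$. These reductions, and the idea of truncating likelihoods, follow Simchowitz et al. (2018).

Put $a_j=\langle\sigma,v_j\rangle$, and suppose that query $j$ is answered instead by
$$z_{j\ell}=\lambda_\ell a_j\sigma/n+g_{j\ell},\qquad\ell\in[L], \tag{2}$$
with fresh independent $g_{j\ell}\sim\mathcal N(0,I/n)$. The algorithm can simulate $\Pi_jY_\ell v_j$ by adding an independent $\mathcal N(0,1/n)$ multiple of $v_j$ to $\Pi_jz_{j\ell}$. It therefore suffices to treat (2).

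We condition on all internal randomness; our bounds are uniform in it. Let $\mathbb P_\lambda$ be the joint law of $\sigma$ and the responses. Under $\mathbb P_0$, the responses are independent Gaussian vectors, independent of $\sigma$. Set
$$\alpha=\varepsilon/4,\qquad\eta=\alpha Q^{-1/4},\qquad M=48\,Q\eta^{-2}\log n,\qquad\delta=\sqrt{QL/n}\,\log n.$$
Condition (i) gives $\tau M=o(\sqrt n)$ and $\tau\delta=o(\eta^2)$.

*Step 2: small overlaps are undetectable.* Let $V_j=(v_1,\dots,v_j)$. Let $j^*$ be the first $j$ with $\|V_j^T\sigma\|^2>M$, or $\infty$ if there is none. Define $\tilde{\mathbb P}_\lambda$ by replacing $a_j$ in (2) with $\tilde a_j=a_j1(j<j^*)$. The two experiments can be coupled to agree before response $j^*$, so $j^*$ has the same law in both.

Consider the likelihood ratios of the truncated experiment against $\mathbb P_0$ for two label vectors $\sigma$ and $\sigma'$. Their product is the likelihood ratio for the sum of the two drifts, which has mean one, multiplied by
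$$\exp\Big(\frac{\tau\langle\sigma,\sigma'\rangle}n\sum_j\tilde a_j\tilde a_j'\Big)\le\exp\Big(\frac{\tau M|\langle\sigma,\sigma'\rangle|}n\Big).$$
For independent $\sigma$ and $\sigma'$, the mean of the right side tends to one, since $\tau M=o(\sqrt n)$. Hence the laws of the responses under $\tilde{\mathbb P}_\lambda$ and $\mathbb P_0$ are within $o(1)$ in total variation, uniformly in $\lambda$.

*Step 3: the linear system of the algorithm.* Let $B$ be the $n\times QL$ matrix of all responses. Write the $Q\times Q$ matrix $(\langle v_i,z_{j\ell}\rangle)_{i,j}$ as $T_\ell+U_\ell$, where $T_\ell$ contains the entries with $i>j$. Let $\mathcal E_\lambda$ be the event that
$$\|B^TB-I\|\le\delta,\qquad\|[U_1\cdots U_L]\|\le\delta,\qquad s_{\min}(I-T(\lambda))>\eta.$$

Under $\mathbb P_0$, the entries of $B$ are independent $\mathcal N(0,1/n)$. So are the entries of the $U_\ell$ with $i\le j$, because $v_1,\dots,v_j$ are chosen before response $j$. Both norms therefore have mean $O(\sqrt{QL/n})$, and the first two conditions hold with high probability.

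These two conditions imply $\|[T_1\cdots T_L]\|\le\|B\|+\delta\le1+2\delta$. Apply Lemma 1 to the matrices $\sqrt\tau\,T_\ell$ with $b=\tau(1+2\delta)^2$. It shows that the third condition fails on a set of $\nu$-measure $O(\tau Q/N)=o(1)$. By Fubini's theorem and Step 2,
$$E_\nu\,\tilde{\mathbb P}_\lambda(\mathcal E_\lambda^c)\to0. \tag{3}$$

*Step 4: the overlaps stay small.* Let $Z_j=\sum_{i<j}\sum_\ell\lambda_\ell z_{i\ell}v_i^T$, and define
$$q_j(y)=2y^TZ_jy-\tau\|V_{j-1}^Ty\|^2+\tfrac18\eta^2\|V_j^Ty\|^2.$$
Let $\mathcal F_j$ be the event that $q_j(y)\le\|y\|^2$ for all $y\in\mathbb R^n$. It depends only on the first $j-1$ responses.

We claim that $\mathcal E_\lambda\subseteq\mathcal F_j$ for large $n$. We have $V_j^T(I-Z_j)y=(I-T'-U')V_j^Ty$. Here $T'$ is the leading $j\times j$ block of $T(\lambda)$, and $U'$ is that of $U(\lambda)$ with its last column set to zero. By triangularity, $(I-T')^{-1}$ is a block of $(I-T(\lambda))^{-1}$. So on $\mathcal E_\lambda$ we have $s_{\min}(I-T')\ge\eta$ and $\|U'\|\le\sqrt\tau\delta\le\eta/2$. Together with the bound on $B^TB$, this gives
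$$\|(I-Z_j)y\|\ge\tfrac12\eta\|V_j^Ty\|,\qquad\|Z_jy\|^2\le\tau(1+\delta)\|V_{j-1}^Ty\|^2.$$
The claim follows from $2y^TZ_jy=\|y\|^2+\|Z_jy\|^2-\|(I-Z_j)y\|^2$ and $\tau\delta\le\eta^2/8$.

On the event $\{j^*=j\}$, the likelihood ratio of the first $j-1$ responses given $\sigma$ is
$$\exp\big(\sigma^TZ_j\sigma-\tfrac\tau2\|V_{j-1}^T\sigma\|^2\big)\le e^{-\eta^2M/16}e^{q_j(\sigma)/2}=n^{-3Q}e^{q_j(\sigma)/2}.$$
Let $\Pi$ project onto the span of the columns of $V_j$ and $Z_j$, which has dimension at most $2Q$. On $\mathcal F_j$, we have
$$q_j(\sigma)=q_j(\Pi\sigma)\le\|\Pi\sigma\|^2\le1+(1-1/n)\|\Pi\sigma\|^2.$$
Let $g\sim\mathcal N(0,I)$. Using $\cosh t\le e^{t^2/2}$,
$$E_\sigma e^{(1-1/n)\|\Pi\sigma\|^2/2}=E_gE_\sigma e^{\sqrt{1-1/n}\,\langle\Pi g,\sigma\rangle}\le E_ge^{(1-1/n)\|\Pi g\|^2/2}\le n^Q.$$
Changing measure to $\mathbb P_0$, we get $\tilde{\mathbb P}_\lambda(j^*=j,\mathcal F_j)\le2n^{-2Q}$. Summing over $j$ and using (3) gives
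$$E_\nu\,\mathbb P_\lambda(j^*\le Q)\le E_\nu\,\tilde{\mathbb P}_\lambda(\mathcal E_\lambda^c)+2Qn^{-2Q}\to0.$$
When $j^*=\infty$, we have $\langle\hat x,x\rangle^2\le M/n\to0$, and the two coupled experiments agree. With Step 2, this proves both assertions. ∎

**Lemma 1.** *Let $T_1,\dots,T_L$ be real $m\times m$ matrices with $\|[T_1\cdots T_L]\|^2\le b$. Let $0<\alpha<1/3$ and $s\le(1-3\alpha)/b$, and let $\nu$ and $N$ be as in Theorem 1. Then the set*
$$\Omega=\{w\in S^{L-1}:s_{\min}(I-T(w))\le\alpha m^{-1/4}\}$$
*satisfies $\nu(\Omega)\le4bm/(3\alpha N)$.*

*Proof.* For $w\in\Omega$, choose measurably a unit vector $u_w$ such that $e_w=T(w)u_w-u_w$ has norm at most $\alpha m^{-1/4}$. Define kernels on $\Omega$ by $K(w,w')=\langle u_w,u_{w'}\rangle$ and $H(w,w')=\langle e_w,e_{w'}\rangle$. For finitely many real coefficients $c_w$,
$$b\Big\|\sum c_w\,w\otimes u_w\Big\|^2\ge\Big\|\sum c_w(u_w+e_w)\Big\|^2\ge(1-\alpha)\Big\|\sum c_wu_w\Big\|^2-\frac1\alpha\Big\|\sum c_we_w\Big\|^2.$$
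So the kernel $(b\langle w,w'\rangle-1+\alpha)K+H/\alpha$ is positive semidefinite. Its pointwise product with $K$ is also positive semidefinite, and so is
$$K(w,w')^2-1/m=\langle u_wu_w^T-I/m,\ u_{w'}u_{w'}^T-I/m\rangle .$$

With pointwise products, define
$$F=(b\langle w,w'\rangle-1+2\alpha)K^2+\frac{KH}\alpha-\frac\alpha{4m}.$$
We have shown that $F-3\alpha/(4m)$ is positive semidefinite. On the other hand,
$$\frac{KH}\alpha\le\alpha K^2+\frac{H^2}{4\alpha^3}\le\alpha K^2+\frac\alpha{4m},$$
so $F\le(b\langle w,w'\rangle-1+3\alpha)K^2$ pointwise. In particular, $F(w,w)\le b$, and $F(w,w')\le0$ when $\langle w,w'\rangle\le s$.

Suppose that $N'$ points of an $s$-code lie in $\Omega$. Summing $F$ over all pairs of them gives $3\alpha N'^2/(4m)\le bN'$. This is the claim for codes.

For uniform $\nu$, extend $F$ by zero outside $\Omega\times\Omega$ and set
$$f(\langle w,w'\rangle)=\int_{O(L)}F(Ow,Ow')\,dO.$$
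The kernel $F$ is a finite sum of products of a bounded function of $w$ and a bounded function of $w'$. Translation is continuous in $L^2(O(L))$, so $f$ is continuous. It is also positive definite. By Schoenberg's (1942) theorem, $f=\sum_jf_jG_j$ with $f_j\ge0$ and $\sum_j f_j<\infty$. Moreover,
$$f\le0\text{ on }[-1,s],\qquad f(1)\le b\,\nu(\Omega),\qquad f_0=\iint F\,d\nu\,d\nu\ge\frac{3\alpha}{4m}\nu(\Omega)^2.$$
Assume $\nu(\Omega)>0$. Truncating the series at a high degree and subtracting the omitted coefficients from $f_0$ gives a feasible polynomial for Definition 4. Hence $D(L,s)\le f(1)/f_0\le4bm/(3\alpha\nu(\Omega))$. ∎

### 5.4 Proof of Theorem 2

We condition on $\sigma$. Let $\Phi(G)=\sum_\ell T_\ell GT_\ell$. Definition 5 gives
$$\Phi^t(I)\preceq\Phi^t(R)\preceq\kappa I\quad(t\ge0),\qquad\|T(\lambda)\|^2\le\tau\|\Phi(I)\|\le\kappa L. \tag{4}$$
The block row formed by the matrices $R^{-1/2}T_\ell R^{1/2}$ has norm at most one. So $\lambda_{\max}(T(\lambda))\le\sqrt\tau$, and hence $\sqrt\tau\ge1+\varepsilon$.

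The matrices $\bar Y_\ell$ follow the same model on $n_1$ nodes, with strengths $\bar\lambda=\sqrt{n_1/n}\,\lambda$, unit label vector $\bar x$ and noise $\bar W_\ell$. On $\mathbb R^m\otimes\mathbb R^{n_1}$, define
$$\mathbf W=\sum_\ell T_\ell\otimes\bar W_\ell,\qquad\Theta=T(\bar\lambda)\otimes\bar x\bar x^T,\qquad\Delta=\Phi(I)\otimes I,$$
$$H_0(z)=I-z\mathbf W+z^2\Delta,\qquad H(z)=H_0(z)-z\Theta.$$
Viewing $\Psi_t$ as a vector in this space, the iteration reads $\Psi_{t+1}=(\mathbf W+\Theta)\Psi_t-\Delta\Psi_{t-1}$. Put $z_1=1-\varepsilon/4$ and $A^2=\sum_{t\le t_0}r^{2t}\|\Psi_t\|_F^2$. We work on the event of Lemma 3.

*Step 1: the iterates grow.* We have $H(0)=I$, and $H(z_1)$ has a negative eigenvalue. So there are $z_*\in(0,z_1)$ and a unit vector $\phi$, independent of $\Psi_0$, with $H(z_*)\phi=0$. The iteration shows that $c_t=\langle\phi,\Psi_t-z_*\Delta\Psi_{t-1}\rangle$ satisfies $c_{t+1}=c_t/z_*$.

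With high probability, $|c_0|\ge1/n$ and $\|\Psi_0\|_F\le2n$. Since $\log(r/z_1)\ge\varepsilon/8$,
$$2\kappa A\ge r^{t_0}|c_{t_0}|\ge(r/z_1)^{t_0}/n\ge n^5.$$
In particular, $\kappa\|\Psi_0\|_F=o(A)$.

*Step 2: the growth comes from the signal.* The vectors $\Psi_0,\dots,\Psi_{t_0}$ are the first Taylor coefficients of
$$H_0(z)^{-1}\Big(\Psi_0+\sum_{t<t_0}z^{t+1}\Theta\Psi_t\Big).$$
By Lemma 3(a), this function is analytic on the disc $|z|\le r$. Parseval's identity on its boundary and (4) give
$$A\le C\kappa\Big(\|\Psi_0\|_F+\sqrt{\kappa L}\,A\sqrt{\bar x^TP\bar x}\Big).$$
By Step 1, it follows that $\omega:=(n_1/n)\,\bar x^TP\bar x\ge c/(\kappa^3L)$.

*Step 3: the weights.* The vectors $y_{\ell i}$ are independent of each other and of $P$. Since ${\rm tr}\,P=1$,
$$\big\|E[\Gamma\mid P]-I-\omega\lambda\lambda^T\big\|\le C\sqrt{L/d}.$$
Each noise entry has fourth moment at most $C/(nd)$. So $n^2E\langle u,y_{\ell i}\rangle^4\le C(L^2+n/d)$ for every unit vector $u$. By Cauchy–Schwarz, and Jensen's inequality over the eigenvalues of $P$, the same bound holds for $E[(n\,y_{\ell i}^TPy_{\ell'i})^2\mid P]$.

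Each entry of $\Gamma$ thus has conditional variance at most $C(L^2+n/d)/n_2\le CL^2\log n/d$. By Markov's inequality for the Frobenius norm, with high probability
$$\|\Gamma-I-\omega\lambda\lambda^T\|\le L^2\log n/\sqrt d.$$
The Davis–Kahan theorem now gives $\|\hat w\mp w^*\|\le C\kappa^3L^3\log n/\sqrt d$.

*Step 4: the communities.* Lemma 2 with scalar coefficients, applied in both models, transfers (F3) to $W(w^*)$. It also gives $\max_\ell\|W_\ell\|\le3$ with high probability. By condition (ii),
$$\|Y(\hat w)\mp Y(w^*)\|\le4\sqrt L\,\|\hat w\mp w^*\|\to0.$$
The matrix $Y(w^*)=\sqrt\tau xx^T+W(w^*)$ has one eigenvalue $\sqrt\tau+1/\sqrt\tau+o_p(1)$. By interlacing, the others have modulus at most $2+o_p(1)$. The ratio exceeds $1+\varepsilon^2/4$ with high probability, so the power iterations return $\pm x^*+o_p(1)$.

Finally, $\langle x^*,x\rangle^2$ is a subgradient at $\theta=\sqrt\tau$ of the convex function $\theta\mapsto\lambda_{\max}(\theta xx^T+W(w^*))$. Comparing it with the difference quotients given by (F3) yields $\langle x^*,x\rangle^2=1-1/\tau+o_p(1)$. ∎

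**Lemma 2.** *Assume the conditions of Theorem 2. Let $M_1,\dots,M_L$ be Hermitian matrices of size at most $2m$ with $\|\sum_\ell M_\ell^2\|\le\kappa$, and let $M_0$ be deterministic and Hermitian. Let $Z=M_0+\sum_\ell M_\ell\otimes W_\ell$, and let $X$ be the same expression with GOE noise. With probability $1-O(n^{-5})$,*
$$d_H({\rm sp}\,Z,{\rm sp}\,X_{\rm free})\le C\sqrt\kappa\,L^2\log n\,\big(d^{-1/6}+(m/n)^{1/4}\big)=o(1/\kappa).$$
*The same holds with $\bar W_\ell$ in place of $W_\ell$.*

*Proof.* For either variance profile, $\varsigma^2\le C\kappa$ and $v^2\le Cn^{-1}\sum_\ell\|M_\ell\|_F^2\le Cm\kappa/n$. Under the MPPM, the summands of $Z$ corresponding to single edges have norm at most $\sqrt{\kappa/d}$. By (F2) with $t=C\log n$, we may replace the noise entries by Gaussians with the same variances.

Couple these Gaussians to GOE entries by rescaling. In each layer, the off-diagonal differences are independent Gaussians of variance $O(L/(nd))$, and the diagonal differences have variance $O(1/n)$. With the stated probability, the total change has norm at most $C\sqrt\kappa L(\sqrt{L/d}+\sqrt{\log n/n})$. Now apply (F1) with $t=C\log n$. Each of the three errors is within the stated bound. ∎

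**Lemma 3.** *With high probability, (a) $\|H_0(z)^{-1}\|\le C\kappa$ for all complex $|z|\le r$, and (b) $H(z_1)$ has a negative eigenvalue.*

*Proof.* We use a Fock space factorization in the manner of Lehner (1999). Write the GOE version of $\mathbf W$ as $\sum_ig_iA_i$. Let $\mathcal C=\sum_iA_i\otimes l_i$, so that $\mathbf W_{\rm free}=\mathcal C+\mathcal C^*$. Then $\mathcal C^*(M\otimes1)\mathcal C=\mathcal S(M)\otimes1$, where $\mathcal S(M)=\sum_iA_iMA_i$. For real symmetric $G'$,
$$\mathcal S(G\otimes G')=\Phi(G)\otimes\frac{({\rm tr}\,G')I+G'}{n_1}.$$
By (4), for $t\ge1$,
$$\|\mathcal C^t\|^2\le\kappa(1+1/n_1)^t,\qquad\|\mathcal S^t(I\otimes\bar x\bar x^T)\|\le\frac{2\kappa}{n_1}(1+1/n_1)^t. \tag{5}$$
Also $\mathcal C^*\mathcal C=(1+1/n_1)\Delta$, so
$$H_0(z)_{\rm free}=(I-z\mathcal C^*)(I-z\mathcal C)-z^2\Delta/n_1. \tag{6}$$

(a) For $|z|\le r$, both factors in (6) have inverses of norm at most $C\sqrt\kappa$, by (5) and the Neumann series. The last term has norm at most $\kappa/n_1=o(1/\kappa)$. So $H_0(z)_{\rm free}$ has an inverse of norm at most $C\kappa$.

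Apply Lemma 2 to the Hermitian dilation of $H_0(z)$ at the $O(n^2)$ points of a $1/n$-net of the disc. This gives $s_{\min}(H_0(z))\ge c/\kappa$ on the net. Lemma 2 also gives $\|\mathbf W\|\le C\sqrt\kappa$. Hence $H_0$ is $C\kappa$-Lipschitz, and the bound extends to the disc.

(b) Let $u$ be a unit eigenvector of $T(\bar\lambda)$ for its largest eigenvalue $\mu$. For large $n$, we have $z_1\mu\ge1+\varepsilon/2$. Let $\psi_0$ be the tensor product of $u$, $\bar x$ and the vacuum vector, and put
$$\psi=(I-z_1\mathcal C)^{-1}\psi_0=\sum_{t\ge0}z_1^t\,\mathcal C^t\psi_0.$$
Then $\|\psi\|^2\le C\kappa$, and (6) gives $\langle\psi,H_0(z_1)_{\rm free}\psi\rangle\le1$.

The terms of $\psi$ lie in different levels of the Fock space, and $\Theta$ preserves these levels. By (4) and (5),
$$|\langle\psi,\Theta\psi\rangle-\mu|\le\sqrt{\kappa L}\sum_{t\ge1}z_1^{2t}\|\mathcal S^t(I\otimes\bar x\bar x^T)\|=o(1).$$
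Hence $\langle\psi,H(z_1)_{\rm free}\psi\rangle\le-\varepsilon/4$, and the spectrum of $H(z_1)_{\rm free}$ contains a point below $-c/\kappa$. Lemma 2 completes the proof. ∎

### 5.5 Proof of Proposition 1

Let $\mathcal H_j\subset L^2(S^{L-1})$ be the space of spherical harmonics of degree $j$, and let $h_j$ be its dimension. Let $\varphi_j=\sqrt{h_j}\,G_j$ be the orthonormal Gegenbauer polynomials. We use three classical facts. The dimensions satisfy $1\le h_{j+1}/h_j\le L$. The integral operator $P_j$ with kernel $\varphi_j(\langle z,z'\rangle)$ is $h_j^{-1/2}$ times the projection onto $\mathcal H_j$. Finally, with $b_{-1}=0$,
$$t\varphi_j(t)=b_j\varphi_{j+1}(t)+b_{j-1}\varphi_{j-1}(t). \tag{7}$$

Let $\mathcal H=\mathcal H_k\oplus\dots\oplus\mathcal H_{k+J-1}$. It consists of polynomials of degree less than $k+J$, which gives the bound on $m=\dim\mathcal H$. Let $S_\ell$ be multiplication by the coordinate $z_\ell$, compressed to $\mathcal H$. Let $(c_j)_{k\le j<k+J}$ be the positive eigenvector for $s_0$, and define
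$$R=\sum_jc_jP_j,\qquad u_w(z)=\sum_jc_j\varphi_j(\langle z,w\rangle).$$
By (7), $S(w)u_w=s_0u_w$ for every unit vector $w$. In particular, $s_0\le1$.

Before compression, $\sum_\ell z_\ell P_jz_\ell$ has kernel $\langle z,z'\rangle\varphi_j(\langle z,z'\rangle)$. By (7) again, it equals $b_jP_{j+1}+b_{j-1}P_{j-1}$. Hence $\sum_\ell S_\ell RS_\ell=s_0R$. The matrices $T_\ell=S_\ell/\sqrt{s_0}$ therefore satisfy $\sum_\ell T_\ell RT_\ell=R$ and $\lambda_{\max}(T(w))\ge\sqrt{s_0}$.

Since $b_j^2\ge1/(2L)$, the eigenvector equation gives $c_{j\pm1}\le\sqrt{2L}\,c_j$. The eigenvalues of $R$ are $c_j/\sqrt{h_j}$, so its condition number is at most $(2L)^J$. We rescale $R$ to have least eigenvalue one.

Expanding the products shows that $b_j^2\ge j(j+L)/(2j+L)^2=\beta(j/L)^2/4$, and $\beta$ is increasing. Comparison with the path on $J$ vertices gives the lower bound on $s_0$. ∎

### 5.6 Proof of Theorem 3

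*Part (a).* Let $0<a<r_{\rm LP}(1/\tau)$ and $Q=\lfloor e^{aL}\rfloor\le n^\gamma$. By continuity, there is $\varepsilon>0$ with $r_{\rm LP}((1-\varepsilon)/\tau)>a$. Both conditions of Theorem 1 then hold, so $Q^*>Q$ for large $n$.

For the upper bound, we combine harmonic weights with a coarse search, as in the spherical cap argument for codes. Fix $y>0$ with $\beta(y)\le1/\tau$, and fix $s\in(1/\tau,1)$. Fix $J$ with $\tau s\cos\frac\pi{J+1}>1$. Define $\theta\in(0,1)$ by $1-\theta^2=(1-s)/(1-\beta(y))$.

For a pole $e\in S^{L-1}$, construct $S$, $R$ and $s_0$ as in Section 5.5 on $e^\perp\cong\mathbb R^{L-1}$, with $k=\lceil yL\rceil$. Put
$$s'=\theta^2+(1-\theta^2)s_0\ge s\cos\tfrac\pi{J+1},\qquad T^e(w)=\frac{\theta\langle w,e\rangle I+\sqrt{1-\theta^2}\,S(w-\langle w,e\rangle e)}{\sqrt{s'}}.$$
The sum $\sum_\ell T^e_\ell RT^e_\ell$ does not depend on the orthonormal basis of $\mathbb R^L$. Using a basis that contains $e$, we see that it equals $R$. If $\langle w,e\rangle\in[\theta-1/L,\theta]$ for a unit vector $w$, then $\lambda_{\max}(T^e(w))\ge\sqrt{s'}-O(1/L)$.

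For a uniform pole, $\langle w^*,e\rangle$ has density at least $\frac12(1-t^2)^{(L-3)/2}$. So it falls in this interval with probability at least $(1-\theta^2)^{L/2}/(4L)$. Take the direct sum of the systems $T^e$ over $\lceil4L(1-\theta^2)^{-L/2}\log n\rceil$ independent poles. With probability at least $1-1/n$, it satisfies condition (i) of Theorem 2 for some fixed $\varepsilon$. It has $\kappa\le(2L)^J$ and
$$\frac{\log m}L\le g(y)+\frac12\log\frac{1-\beta(y)}{1-s}+o(1).$$
By the choice of $y$ and $s$, the right side can be made arbitrarily close to $r_{\rm KL}(1/\tau)$. Then $m\le\sqrt n$, so condition (ii) holds. The factor $\log n$ in the number of queries is $e^{o(L)}$.

*Part (b).* Put $\vartheta=L/\log Q\to\infty$. For fixed $a>0$, let
$$k_a=\Big\lfloor\frac{a^2L}{4\tau_c^2}\Big\rfloor=\Big\lfloor\frac{a^2\log Q}{\log\vartheta}\Big\rfloor.$$
The assumptions give $k_a\to\infty$, $k_a=o(L)$, $L\log n=Q^{o(1)}$, and
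$$k_a\log(L/k_a)=(a^2+o(1))\log Q.$$

For the lower bound, take $a=1+\varepsilon/2$. Then $s=(1-\varepsilon/2)/\tau\ge a/\tau_c\ge2\sqrt{k_a/L}$. Lemma 4(a) gives $D(L,s)\ge Q^{a^2-o(1)}$. Since $\tau\le L=Q^{o(1)}$, Theorem 1 applies.

For the upper bound, take $a=(1+\varepsilon/2)^{-1}$ and use Proposition 1 with $k=k_a$. We have $\beta(k_a/L)\sim a/\tau_c$ and $(1+\varepsilon)a>1$. So for a large fixed $J$, the product $\tau s_0$ eventually exceeds a constant greater than one. Also $m\le Q^{a^2+o(1)}$ and $\kappa=Q^{o(1)}$. Theorem 2 applies, and the algorithm makes fewer than $Q$ queries. Its squared overlap tends to one because $\tau\to\infty$.

*Part (c).* Choose $\varepsilon$ with $(1-\varepsilon)\xi>\xi_k$. By Lemma 4(b), $D(L,(1-\varepsilon)/\tau)/\tau\ge cL^k$. Condition (i) of Theorem 1 holds for all $Q\le L^k$. So Theorem 1 rules out $Q^*=o(L^k)$ along every subsequence, which proves the lower bound.

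For the upper bound, use Proposition 1 with the degrees $0,\dots,k$. For fixed $j$, we have $\sqrt L\,b_j\to\sqrt{j+1}$, and these are the recurrence coefficients of the Hermite polynomials. Hence $\sqrt L\,s_0\to\xi_{k+1}$ and $\tau s_0\to\xi_{k+1}/\xi>1$. Here $m=O(L^k)$ and $\kappa\le(2L)^{k+1}$, so
$$m(\kappa L\log n)^{20}=O(L^{61k}\log^{20}n)=o(n).$$
Theorem 2 applies. ∎

**Lemma 4.** *(a) If $k\ge1$ and $2\sqrt{k/L}\le s<1$, then $D(L,s)\ge(L/(16k))^k$.*

*(b) For fixed $k\ge1$ and $\xi>\xi_k$, we have $D(L,\xi/\sqrt L)\ge cL^{k+1/2}$ for all large $L$.*

*Proof.* Laplace's formula states that $G_j(t)=E(t+{\rm i}\sqrt{1-t^2}\,U)^j$, where $U$ is a coordinate of a uniform point of $S^{L-2}$. The quantity in parentheses has modulus at most $\min\{1,|t|+|U|\}$. Also $(E|U|^p)^{1/p}\le\sqrt{2p/L}$ for integers $p\ge1$. Therefore
$$|G_j(t)|\le\big(|t|+\sqrt{2p/L}\big)^p\qquad\text{for all }j\ge p.$$

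Let $\pi$ be a probability measure on $[-1,s]\cap[-a,a]$ with $\int G_j\,d\pi=0$ for $1\le j<p$. Every feasible $f$ satisfies
$$0\ge\int f\,d\pi\ge f_0-f(1)\big(a+\sqrt{2p/L}\big)^p.$$
It follows that
$$D(L,s)\ge\big(a+\sqrt{2p/L}\big)^{-p}. \tag{8}$$

(a) Let $\pi$ be the Gauss quadrature with $k$ nodes, which allows $p=2k$. Its nodes are the eigenvalues of the $k\times k$ Jacobi matrix of (7). Since $b_j^2\le(j+1)/L$, they have modulus at most $a=2\sqrt{k/L}$. Now apply (8).

(b) Take the Jacobi matrix of (7) on the degrees $0,\dots,k$, and change its last diagonal entry to $-M/\sqrt L$. Let $\pi$ be its spectral measure at the first basis vector. A closed walk from degree zero needs $2k+1$ steps to use the changed entry, and more to pass beyond degree $k$. So $\pi$ matches the moments of the Gegenbauer weight up to order $2k$, which allows $p=2k+1$.

Multiplied by $\sqrt L$, this matrix converges to the Hermite Jacobi matrix with last diagonal entry $-M$. The largest eigenvalue of the limit tends to $\xi_k$ as $M\to\infty$. So for a large fixed $M$ and all large $L$, the measure $\pi$ is supported on $[-C/\sqrt L,\xi/\sqrt L]$. The claim follows from (8). ∎
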